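# Static characteristics of block-oriented systems of unknown structure: the exact smoothness threshold for polynomial rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the static characteristic of an interconnection of static nonlinearities and IIR filters from $M$ measurements with sub-Gaussian output noise. The input is bounded and i.i.d., with an unknown density bounded above and below near the estimation point. The structure and the number of blocks are unknown. The impulse responses entering each block have total magnitude $O(e^{-aj})$ at lag $j$, and the $r$-th derivatives of the nonlinearities are bounded by numbers $B_r$ with $2r^{-2}\ln B_r\to\kappa\in[0,\infty]$. For feedforward systems of any fixed depth, we prove that the minimax mean square error is $M^{-2a/(2a+\kappa)+o(1)}$. Thus a polynomial rate is possible exactly when $\kappa<\infty$, and an almost parametric rate exactly when $\kappa=0$. One estimate attains these rates in almost linear time, without knowing $a$, $\kappa$ or the depth. With small-gain feedback, the threshold for polynomial rates is the same, but the almost parametric rate is lost.

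**Keywords:** block-oriented systems, nonparametric identification, static characteristic, minimax rate, sparse grids.

## 1. INTRODUCTION

Nonparametric identification algorithms are usually designed for one structure at a time (Greblicki and Pawlak [2008]). The estimate of Mzyk [2007], [2010] is an exception. It averages the outputs recorded after the input has stayed close to a level $x$, and so serves Wiener, Hammerstein and Wiener–Hammerstein systems alike. It admits IIR dynamics, non-invertible nonlinearities and non-Gaussian input. Long, nearly constant runs are rare, however, and the error bound in Mzyk [2010] is only $\exp(-c(\ln M)^{1-w})$, with $w\in(1/2,1)$. That paper attributes the slow rate to the lack of prior information, and leaves open how to dispense with a known decay rate of the impulse responses. Later kernel methods for FIR systems have rates that deteriorate with the memory length (Mzyk and Wachel [2017]).

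We determine how much prior information on smoothness is needed to do better when the structure is unknown. The target is the value of a function of infinitely many variables at one atypical point, the constant input history. A small average prediction error need not control this value.

Related work on infinite-dimensional regression covers two extremes. Finite smoothness rules out polynomial rates over general function classes (Mas [2012], Adcock et al. [2025]). Polynomial rates are known when the whole map is holomorphic in regions that widen with the index of the variable (Cohen et al. [2011], Hoang et al. [2026]). Even a Hammerstein system need not have this property. They are also known when mixed smoothness or decay of interactions is postulated (Okumoto and Suzuki [2022], Takakura and Suzuki [2023], Jiao and McKeague [2026]). Here the assumptions concern individual blocks, and the exact amount of mixed smoothness is derived from them.

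Under the assumptions of Section 2, the contribution is as follows.

- In Sections 3–4 we find the minimax exponent $2a/(2a+\kappa)$ for feedforward systems of any fixed depth, with no limit on the number of blocks. It is attained by an estimate that uses none of the constants of the problem.
- In Section 5 we show that both thresholds, $\kappa<\infty$ and $\kappa=0$, are already necessary for a single Hammerstein–Wiener cascade. For networks with small-gain feedback, a polynomial rate is again possible exactly when $\kappa<\infty$, but its exponent is always below one.
- In Section 6 we treat the ends of the scale for feedforward systems of depth $D$. For analytic or Gevrey blocks the risk is $M^{-1}\exp\big((\ln M)^{D/(D+1)+o(1)}\big)$. For Lipschitz blocks it is $\exp(-\sqrt{8a\ln M})$ up to logarithmic factors, and a retuned version of Mzyk's estimate attains it.

Several tools are borrowed. We combine kernels by the rule of Smolyak [1963], with few active variables per term as in Kuo et al. [2010], and select the resolution by the method of Lepskii [1990]. Mixed derivatives of neural networks were bounded through the chain rule by Keller et al. [2025]. The new ingredient is Proposition 2, which gives the sharp trade-off between smoothness and memory at every finite depth.

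## 2. STATEMENT OF THE PROBLEM

A system consists of finitely many static blocks $\mu_1,\mu_2,\dots$, connected by causal filters:

$$
v^0_k=u_k,\qquad v^i_k=\mu_i(x^i_k)\ \ (i\ge1),\qquad
x^i_k=\sum_{i'\ge0}\sum_{j\ge0}\lambda^{ii'}_j v^{i'}_{k-j}\ \ (i\ge0),\qquad y_k=x^0_k+z_k. \tag{1}
$$

Only $(u_k,y_k)$, $k=1,\dots,M$, are measured. Block $i'$ feeds block $i$ if $\lambda^{ii'}\ne0$. The system has *depth at most* $D<\infty$ if it has no loops and no path contains more than $D$ static blocks.

### 2.1 Assumptions

**(A1)** The $u_k$, $k\in\mathbb Z$, are i.i.d., with $|u_k|\le1$. On an interval $[x-\rho,x+\rho]\subset[-1,1]$ around the estimation point, their law has a density with values in $[\varepsilon,1/\varepsilon]$, where $\rho,\varepsilon>0$.

**(A2)** For all $i,j$ we have $\sum_{i'}|\lambda^{ii'}_j|\le c_1\lambda^j$, where $c_1\ge1$ and $0<\lambda<1$. Put $a=\ln(1/\lambda)$ and $X=c_1/(1-\lambda)$.

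**(A3)** Each $\mu_i$ belongs to $C^\infty(\mathbb R)$, and $|\mu_i^{(r)}|\le B_r$ on $[-X,X]$. Here $B_0=1\le B_r<\infty$, and the following limit exists:
$$\kappa=\lim_{r\to\infty}2r^{-2}\ln B_r\in[0,\infty].$$

**(A4)** The noise is independent of the input. For a constant $\sigma>0$ and all real $t_k$,
$$E\exp\Big(\sum_{k=1}^M t_kz_k\Big)\le\exp\Big(\frac{\sigma^2}{2}\sum_{k=1}^M t_k^2\Big).$$

**(A5)** One of two cases holds. In the case $1\le D<\infty$, the depth is at most $D$. In the case denoted by $D=\infty$, arbitrary loops are allowed, and $B_1\sum_{i'\ge1}\sum_j|\lambda^{ii'}_j|\le\gamma$ for every $i\ge1$, where $0<\gamma<1$.

Equations (1) have a unique solution with all $|v^i_k|\le1$; for $D=\infty$ this is the contraction principle. Hence $x^0_k=F(u_k,u_{k-1},\dots)$, with $|F|\le X$. The *static characteristic* and its minimax risk are

$$
\mu(x)=F(x,x,\dots),\qquad R_M=\inf_{\hat\mu}\ \sup E(\hat\mu-\mu(x))^2. \tag{2}
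$$

The supremum runs over all systems, input laws and noises satisfying (A1)–(A5) with the given constants.

### 2.2 Comments to assumptions

1) For a Wiener–Hammerstein system with filters of unit gain, $\mu$ is the nonlinearity itself, as in Mzyk [2010]. The unit bounds on the signals are a choice of scale.

2) Analytic and Gevrey bounds have $\kappa=0$. An example with $0<\kappa<\infty$ is given in Section 7.

3) Assumption (A4) covers centred bounded or Gaussian i.i.d. noise passed through a stable filter. Ergodicity alone would yield no rate, since ergodic averages can converge arbitrarily slowly.

4) Throughout, $T=\ln M$ and $s^*=a/\kappa\in[0,\infty]$. For functions, $\|\cdot\|$ is the supremum norm. The positive constants $c,C$ may change between occurrences. They depend only on the constants in the assumptions and on auxiliary exponents, never on the number of blocks. The same holds for "large $M$" and for $o(1)$.

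## 3. BACKGROUND OF THE APPROACH

We regard each signal at time $0$ as a function of the history $\xi=(\xi_0,\xi_1,\dots)$, where $\xi_j=u_{-j}$.

**Proposition 1.** *If $D<\infty$, then*
$$|F(\xi)-F(\xi')|\le C\sum_j(j+1)^D\lambda^j|\xi_j-\xi'_j|. \tag{3}$$
*In both cases of (A5),*
$$|F(\xi)-F(\xi')|\le C\sup_je^{-cj}|\xi_j-\xi'_j|. \tag{4}$$
*Of (A3), only $|\mu_i|\le1$ and the Lipschitz constant $B_1$ are needed.*

**Proof.** A static block multiplies the sensitivity to $\xi_j$ by at most $B_1$. The filters convolve these sensitivities with at most $c_1\lambda^j$. Induction on the depth gives (3), and hence (4).

For $D=\infty$, put $\gamma_1=(1+\gamma)/2$ and take $a_1\in(0,a)$ so small that, for $i\ge1$,
$$
B_1\sum_{i'\ge1}\sum_j|\lambda^{ii'}_j|e^{a_1j}\le\gamma+B_1c_1\sum_j\lambda^j(e^{a_1j}-1)\le\gamma_1. \tag{5}
$$
Let $\omega_0=\sup_je^{-a_1j}|\xi_j-\xi'_j|$ and $\omega=\sup_{i\ge1,j\ge0}e^{-a_1j}|x^i_{-j}(\xi)-x^i_{-j}(\xi')|$. Then $\omega\le C\omega_0+\gamma_1\omega$, and the outputs differ by at most $C(\omega_0+\omega)$. ■

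Under (A3) all signals are smooth functions of $\xi\in\ell^\infty$. For $D=\infty$ this follows from the implicit function theorem.

To see the role of $s^*$, differentiate the Wiener system $\mu_1(\sum_j\lambda^j\xi_j)$ exactly $s$ times in each of its first $m$ variables. The result is at most $B_{sm}\lambda^{sm(m-1)/2}$, which stays bounded as $m\to\infty$ when $s<s^*$. We now extend this observation to every structure and to fractional $s$.

A *list* $A$ is a finite collection of lags, with repetitions allowed. Write $|A|$ for its length and $\partial_A=\prod_{j\in A}\partial/\partial\xi_j$. Call $A$ *$s$-sparse* if any $w$ consecutive integers contain at most $sw+1$ of its elements. Sublists and shifts inherit this property. We label the elements in nondecreasing order, $j_{(1)}\le j_{(2)}\le\dots$. Sparsity gives
$$j_{(t)}\ge(t-1)/s-1. \tag{6}$$

**Proposition 2.**

*(i) If $D<\infty$ and $0<s<s^*$, then every $s$-sparse list satisfies*
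$$\|\partial_AF\|\le C\exp(-c|A|^{1+1/D}).$$

*(ii) If $D=\infty$ and $\kappa<\infty$, there is $s\in(0,1)$ such that $\|\partial_AF\|\le C^{|A|+1}$ for every $s$-sparse list.*

**Proof.** The empty list is trivial, so let $r=|A|\ge1$. The Faà di Bruno formula reads
$$
\partial_Av^i_0=\sum_\pi\mu_i^{(n)}(x^i_0)\prod_{P\in\pi}\partial_Px^i_0, \tag{7}
$$
where $\pi$ runs over the partitions of the labelled list $A$, and $n$ is the number of parts. Put
$$\Sigma(\pi)=\sum_{P\in\pi}\max P-\max A.$$
This is a sum of $n-1$ elements with distinct labels. By (6), $\Sigma(\pi)\ge n^2/(2s)-Cn$.

*(i)* Say that $x^i$ has depth at most $d$ if the paths feeding it contain at most $d$ static blocks. At depth $0$, the first derivatives are bounded by $c_1\lambda^j$ and the higher ones vanish. We show by induction that, at depth at most $d$ with $d\ge1$, and for every $b\in(\kappa s,a)$,
$$\|\partial_Ax^i_0\|\le C\exp(-b\max A-c|A|^{1+1/d}). \tag{8}$$

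Let $x^i$ have depth at most $d\ge0$, and fix $b<b'<a$. Apply the induction hypothesis with $b'$. A term of (7) is then at most
$$
e^{-b\max A}\cdot\Big[B_nC^ne^{-b\Sigma(\pi)}\Big]\cdot
\exp\Big(-(b'-b)\Sigma(\pi)-c\sum_{P\in\pi}|P|^{1+1/d}\Big). \tag{9}
$$
For $d=0$, only the partition into singletons contributes, and the last sum is omitted. The bracket is bounded uniformly in $n$, because $b/(2s)>\kappa/2$.

Call the last $\lceil r/2\rceil$ elements of $A$ *late*. By (6), they are at least $r/(4s)$ when $r$ is large. If $n'$ parts contain a late element, then
$$
\Sigma(\pi)\ge\frac{(n'-1)r}{4s},\qquad
\sum_P|P|^{1+1/d}\ge(r/2)^{1+1/d}(n')^{-1/d}\quad(d\ge1).
$$
The second inequality follows from convexity. For $d\ge1$, use the first one when $n'\ge r^{1/(d+1)}$, and the second one otherwise. For $d=0$, use the first one with $n'=\lceil r/2\rceil$. In every case the last factor of (9) is at most $C\exp(-cr^{1+1/(d+1)})$.

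There are at most $r^r$ partitions, and this factor is absorbed by decreasing $c$. Thus
$$\|\partial_Av^i_0\|\le C\exp(-b\max A-cr^{1+1/(d+1)}).$$
The input $v^0$ obeys the same bound. A delay $j$ replaces $A$ by $A-j$, or annihilates the derivative if $j>\min A$. By (A2), filtering therefore multiplies the bound by at most $c_1\sum_je^{-(a-b)j}$. This proves (8) for $d+1$.

*(ii)* Take $a_1$ from (5), and choose $s\in(0,1)$ with $2e^{-a_1/s}\le e^{-\kappa-1}$.

Consider the partitions whose parts end at the labels $t_1<\dots<t_{n-1}<t_n=r$. Any other label $t$ can join $1+\#\{p<n:t_p>t\}$ parts. Since $1+k\le2^k$, there are at most $2^{t_1+\dots+t_{n-1}}$ such partitions. By (6) and $t_p\ge p$,
$$
\sum_{\pi:\,|\pi|=n}e^{-a_1\Sigma(\pi)}
\le\prod_{p=1}^{n-1}\sum_{t\ge p}2e^{a_1}e^{-(\kappa+1)(t-1)}
\le C^ne^{-(\kappa+1)(n-1)(n-2)/2}.
$$
Put $C_0=c_1/(1-\gamma_1)$. By (A3), there is $C_1\ge1$, independent of $A$, such that
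$$\sum_{\pi:\,n\ge2}B_nC_0^ne^{-a_1\Sigma(\pi)}\le C_1. \tag{10}$$

Fix an integer $J$. Let $Z_r$ be the maximum of $e^{a_1\max A}\|\partial_Ax^i_0\|$ over $i\ge1$ and over the $s$-sparse lists of length $r$ with $\max A\le J$. It is finite. From (1), (5) and (7),
$$
Z_r\le c_1\mathbf 1_{\{r=1\}}+\gamma_1Z_r+\max_A\sum_{\pi:\,n\ge2}B_ne^{-a_1\Sigma(\pi)}\prod_{P\in\pi}Z_{|P|}.
$$
Hence $Z_1\le C_0$. Suppose that $Z_t\le C_0C_1^{t-1}$ for $t<r$. Then each product is at most $C_0^nC_1^{r-2}$, and (10) gives $Z_r\le C_0C_1^{r-1}$.

This bound does not depend on $J$. By (7) and (10), $\|\partial_Av^i_0\|\le C^r$, and (A2) transfers the bound to $F$. ■

## 4. ESTIMATION OF THE STATIC CHARACTERISTIC

### 4.1 The sparse kernel estimate

The estimate is a signed combination of local averages. Each of them requires only a few past inputs to be close to $x$. Its parameters are a memory $m$, a number $\nu$ of active lags, a kernel order $q$, a bandwidth $h$ and a resolution $L$.

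Let $p(t)$ be the vector of the first $q$ orthonormal Legendre polynomials on $[-1,1]$, extended by zero. Its Euclidean norm satisfies $|p(t)|^2\le q^2/2$. For $l\ge1$, put $h_l=he^{-l}$ and $\psi_l(u)=p((u-x)/h_l)$. Define the local polynomial kernels
$$
\hat G_l=\frac1{Mh_l}\sum_{k=1}^M\psi_l(u_k)\psi_l(u_k)^\top,\qquad
\hat K_l(u)=h_l^{-1}p(0)^\top\hat G_l^{-1}\psi_l(u),
$$
using the pseudoinverse if necessary. Set $\hat K_0=\hat g_0=1$ and $\hat g_l=\hat K_l-\hat K_{l-1}$.

For $\mathbf l=(l_0,\dots,l_{m-1})\in\mathbb N_0^m$, write $|\mathbf l|=\sum_jl_j$ and $S=S(\mathbf l)=\{j:l_j>0\}$. Let $\Lambda_L=\{\mathbf l:|\mathbf l|\le L,\ |S|\le\nu\}$. The estimate at resolution $L$ is
$$
\hat\mu_{M,L}(x)=\frac1{M-m+1}\sum_{k=m}^My_k\hat W_k,\qquad
\hat W_k=\sum_{\mathbf l\in\Lambda_L}\prod_{j=0}^{m-1}\hat g_{l_j}(u_{k-j}). \tag{11}
$$

The *universal tuning* is
$$m=q=\lfloor T^2\rfloor,\qquad h=1/T,\qquad\nu=\lfloor T/\ln^2T\rfloor. \tag{12}$$
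Put $\tau_L=T^{11\nu}\sqrt{e^L/M}$, and consider the levels $L\ge0$ with $\tau_L\le1$. Let $\hat L$ be the smallest of them such that
$$|\hat\mu_{M,L}(x)-\hat\mu_{M,L'}(x)|\le4\tau_{L'}$$
for all such levels $L'\ge L$. The final estimate $\hat\mu_M(x)$ is $\hat\mu_{M,\hat L}(x)$ clipped to $[-T,T]$. It is zero if no level is available.

The weight $\hat W_k$ is the sum of the coefficients of $\alpha^n\beta^t$, $n\le\nu$, $t\le L$, in the polynomial
$$\prod_{j<m}\Big(1+\alpha\sum_{l=1}^L\hat g_l(u_{k-j})\beta^l\Big).$$
Hence $\hat\mu_M(x)$ requires $M(\ln M)^{O(1)}$ arithmetic operations.

### 4.2 Limit properties

In this subsection $m,q,\nu\le T^2$ and $1/T\le h\le\rho$. Symbols without hats are obtained by replacing $\hat G_l$ with $G_l=E\hat G_l$.

By (A1), $G_l\succeq\varepsilon I$. For $l\ge1$, $EK_l(u)f(u)=f(x)$ whenever $f$ is a polynomial of degree below $q$. Put $I_0=[-1,1]$, $I_l=[x-h_l,x+h_l]$ and $H=6q^2/(\varepsilon^2h)$. For $l\ge1$,
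$$
|g_l|\le\bar g_l:=\frac{q^2}{\varepsilon h_l}\mathbf 1_{I_{l-1}},\qquad\bar g_l\le He^l,\qquad E\bar g_l(u)\le H.
$$
Let $\bar W_k=\sum_{\mathbf l\in\Lambda_L}\prod_{j\in S}\bar g_{l_j}(u_{k-j})$ and $Q=|\Lambda_L|H^\nu$. Then
$$|W_k|\le\bar W_k\le Qe^L,\qquad E\bar W_k\le Q. \tag{13}$$

**Proposition 3 (random error).** *Let $\zeta=\sqrt{e^L/M}$, and suppose that $T^8Q\zeta\le1$. For large $M$, with probability at least $1-M^{-3}$,*
$$|\hat\mu_{M,L}(x)-EW_kx^0_k|\le T^8Q\zeta.$$

**Proof.** We use Bernstein's inequality in the following form. Take $n$ i.i.d. variables bounded by $b$, with second moment at most $v$. Their average differs from its mean by at most $C(\sqrt{vT/n}+bT/n)$, except with probability $2M^{-4}$.

Write "ave" for the average over $m\le k\le M$. Put $m'=\lfloor T^2\rfloor$ and $f_k=E(x^0_k\mid u_k,\dots,u_{k-m'+1})$. Then $EW_kf_k=EW_kx^0_k$, and (4) gives $|x^0_k-f_k|\le Ce^{-cm'}\le\zeta$.

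Within each residue class modulo $m'$, the pairs $(W_kf_k,\bar W_k)$ are i.i.d. By (13), their components are bounded by $CQe^L$ and have second moments at most $CQ^2e^L$. Bernstein's inequality gives
$$
|\operatorname{ave}W_kf_k-EW_kx^0_k|\le CT^{3/2}Q\zeta,\qquad\operatorname{ave}\bar W_k\le2Q.
$$

For $l\le L$, each entry of $\hat G_l$ is an average of variables bounded by $q/h_l$, with second moment at most $Cq^2/h_l$. Since $1/(Mh_l)\le T\zeta^2$, the same inequality bounds the operator norm of $\hat G_l-G_l$ by $Cq^2T\zeta\le CT^5\zeta$. This is below $\varepsilon/2$. Consequently $|\hat g_l-g_l|\le CT^5\zeta\,\bar g_l$, and
$$
|\hat W_k-W_k|\le\big((1+CT^5\zeta)^\nu-1\big)\bar W_k\le CT^7\zeta\,\bar W_k\le\bar W_k.
$$

It follows that $\operatorname{ave}\hat W_k^2\le8Q^2e^L$. Conditionally on the input, (A4) gives $|\operatorname{ave}\hat W_kz_k|\le C\sqrt T\,Q\zeta$, except with probability $2M^{-4}$. Finally,
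$$|\operatorname{ave}(\hat W_k-W_k)x^0_k|+|\operatorname{ave}W_k(x^0_k-f_k)|\le CT^7Q\zeta.$$
We have excluded $O(T^5)$ events. Adding the bounds proves the claim. ■

To study the bias, put $\Delta_{\mathbf l}=E\big[x^0_0\prod_{j<m}g_{l_j}(u_{-j})\big]$.

**Proposition 4 (bias).** *We have*
$$|EW_kx^0_k-\mu(x)|\le Ce^{-cm}+\sum_{\mathbf l\notin\Lambda_L}|\Delta_{\mathbf l}|. \tag{14}$$
*If $D<\infty$, $0<s<s^*$ and $q\ge s+2$, then for every $n\ge0$,*
$$\sum_{\mathbf l:\,|S|=n}e^{s|\mathbf l|}|\Delta_{\mathbf l}|\le C(CHm)^n\exp(-cn^{1+1/D}). \tag{15}$$
*If $D=\infty$ and $\kappa<\infty$, then for some $s>0$ and every $q\ge1$,*
$$\sum_{\mathbf l}e^{s|\mathbf l|}|\Delta_{\mathbf l}|\le(CH)^m. \tag{16}$$

**Proof.** Let $f(\xi_0,\dots,\xi_{m-1})$ be $F$ averaged over the remaining inputs. By (4), $|f(x,\dots,x)-\mu(x)|\le Ce^{-cm}$. The sum of $\Delta_{\mathbf l}$ over $\{0,\dots,n\}^m$ equals $E[f\prod_jK_n(u_{-j})]$. As $n\to\infty$ it tends to $f(x,\dots,x)$, because $K_n$ has mean one, bounded absolute mean and shrinking support. This proves (14).

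For $l\ge2$, the functional $\varphi\mapsto Eg_l(u)\varphi(u)$ annihilates polynomials of degree below $q$. For $l=1$, it annihilates constants. In both cases it is supported in $|u-x|\le6e^{-l}$. Apply Taylor's formula with integral remainder in each active variable. This gives
$$|\Delta_{\mathbf l}|\le H^{|S|}\,\|\partial_AF\|\prod_{j\in S}(6e^{-l_j})^{\alpha_j}. \tag{17}$$
Here $A$ contains $\alpha_j$ copies of $j$. We may choose any $\alpha_j\le q$ if $l_j\ge2$, any $\alpha_j\le1$ if $l_j=1$, and only $\alpha_j=0$ if $l_j=0$.

Fix $s'$ with $s<s'<\min(s^*,s+1)$. We distribute the derivatives by systematic sampling (Madow [1949]). For $\theta$ uniform on $[0,1)$, set
$$\alpha_j^\theta=\lfloor s'(j+1)+\theta\rfloor-\lfloor s'j+\theta\rfloor.$$
Take $\alpha_j=\alpha_j^\theta$ if $l_j\ge2$, $\alpha_j=\min(1,\alpha^\theta_j)$ if $l_j=1$, and $\alpha_j=0$ otherwise. The resulting list is $s'$-sparse for every $\theta$. Each $\alpha^\theta_j$ lies in $\{\lfloor s'\rfloor,\lceil s'\rceil\}$ and has mean $s'$. Hence
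$$
E_\theta\sum_j\alpha_jl_j\ge s'(|\mathbf l|-|S|),\qquad\min(1,s')|S|\le E_\theta|A|\le s'|S|.
$$

Insert Proposition 2(i) into (17), and average the logarithm of the bound over $\theta$. Jensen's inequality yields
$$|\Delta_{\mathbf l}|\le C(CH)^{|S|}\exp\big(-s'|\mathbf l|-c|S|^{1+1/D}\big).$$
There are at most $m^n$ supports of size $n$, and $\sum_{l\ge1}e^{-(s'-s)l}<\infty$. This proves (15).

For $D=\infty$, let $s'\in(0,1)$ be the exponent from Proposition 2(ii). The same argument gives $|\Delta_{\mathbf l}|\le C(CH)^{|S|}e^{-s'|\mathbf l|}$, and (16) follows with $s=s'/2$. ■

For large $M$ we have $CHm\le T^8$. Thus, if $\nu\ge T^{1/3}$, inequality (15) implies
$$
\sum_{|S|>\nu}|\Delta_{\mathbf l}|\le C\exp(-c\nu^{1+1/D}),\qquad
\sum_{|\mathbf l|>L}|\Delta_{\mathbf l}|\le\exp\big(C(\ln T)^{D+1}\big)e^{-sL}. \tag{18}
$$

**Theorem 5.** *Let (A1)–(A5) hold with $D<\infty$. Then*
$$R_M=M^{-\frac{2a}{2a+\kappa}+o(1)},$$
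*where the fraction is zero for $\kappa=\infty$. The upper bound is attained by $\hat\mu_M(x)$, which depends only on $x$ and the data. The lower bound holds for every fixed input law satisfying (A1), with white Gaussian noise.*

**Proof.** *Upper bound.* For $\kappa=\infty$, clipping suffices. Otherwise fix $0<s<s^*$ and put $L^*=\lceil T/(2s+1)\rceil$.

Since $|\Lambda_L|\le(mL+1)^\nu$, the tuning (12) gives $T^8Q\le T^{11\nu}=M^{o(1)}$ for $L\le T$ and large $M$. Also $\tau_{L^*}\le1$ for large $M$. Apply (14) and (18) with an exponent strictly between $s$ and $s^*$. For every $L\ge L^*$, the bias is at most $M^{-s/(2s+1)}\le\tau_L$.

By Proposition 3, with probability at least $1-(T+1)M^{-3}$, all available levels $L\ge L^*$ satisfy $|\hat\mu_{M,L}(x)-\mu(x)|\le2\tau_L$. On this event $\hat L\le L^*$, and the final error is at most $6\tau_{L^*}$. Therefore
$$E(\hat\mu_M(x)-\mu(x))^2\le36\tau_{L^*}^2+CT^3M^{-3}=M^{-2s/(2s+1)+o(1)}.$$
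Now let $s\uparrow s^*$.

*Lower bound.* Let the noise be i.i.d. $N(0,\sigma^2)$. Compare an admissible system $F$ with the zero system. Even if all past inputs are revealed, the Kullback–Leibler divergence between the two data laws is $M\,EF^2/(2\sigma^2)$. Two laws with divergence at most $K$, whose parameters differ by $\Delta$, force a mean square error of at least $\Delta^2e^{-K}/16$ (Tsybakov [2009], Theorem 2.2). Hence
$$M\,EF^2\le1\quad\Longrightarrow\quad R_M\ge c\,F(x,x,\dots)^2. \tag{19}$$
The constant system $F=M^{-1/2}$ settles the case $\kappa=0$.

By (A1), $\mathbb P(|u-x|\le t)\le Ct$ for all $t>0$. Integrating this bound gives, for $b>0$,
$$
E\min\{1,(b|u-x|)^{-2}\}\le\frac Cb,\qquad Ee^{-b|u-x|}\le\frac Cb,\qquad Ee^{-b(u-x)^2}\le\frac C{\sqrt b}. \tag{20}
$$

Let $\kappa>0$ and fix a finite $s>s^*$. Then $B_r/r!\ge ce^{ar^2/(2s)}$ for all $r$. For an integer $m\ge1$, put $N=e^{am}$ and $\Theta=c_0e^{-asm^2/2}$. Since $ar^2/(2s)-amr\ge-asm^2/2$, a small constant $c_0$ ensures that
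$$3\Theta N^rr!\le B_r\qquad\text{for all }r\ge0. \tag{21}$$

Let $N_j=\lfloor N\lambda^j\rfloor$. For each integer vector $(n_0,\dots,n_{m-1})$ with $|n_j|\le N_j$, form a Wiener branch with impulse response $n_j/N$ and nonlinearity $t\mapsto\Theta\cos(Nt-x\sum_jn_j)$. The average of these branches is an admissible system of depth one. It equals
$$
F(\xi)=\Theta\prod_{j<m}\frac{\sin((2N_j+1)(\xi_j-x)/2)}{(2N_j+1)\sin((\xi_j-x)/2)}. \tag{22}
$$
Thus $\mu(x)=\Theta$. Since $2N_j+1\ge e^{a(m-j)}$, (20) gives $EF^2\le\Theta^2C^me^{-am^2/2}$.

The condition in (19) holds for $m=\big\lceil\sqrt{2T/(a(2s+1))}+C'\big\rceil$, with $C'$ large. We obtain $R_M\ge M^{-2s/(2s+1)-o(1)}$. Now let $s\downarrow s^*$. ■

**Remark 6.** Propositions 3 and 4 do not use the constancy of the target history. Let $\xi$ be any history such that (A1) holds at every $\xi_j$, with common $\rho$ and $\varepsilon$. Centring the kernels for lag $j$ at $\xi_j$ gives the same upper bound for the response $F(\xi)$. The only change is a union bound over $m$ times as many matrices.

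## 5. OTHER BLOCK-ORIENTED STRUCTURES

### 5.1 Hammerstein–Wiener system

The system (22) has many branches. Both thresholds, however, are already forced by the cascade
$$y_k=\mu_2\Big(\sum_j\lambda_j\mu_1(u_{k-j})\Big)+z_k. \tag{23}$$

**Theorem 7.** *Under (A1)–(A4), the minimax risk $R_M^{\rm HW}$ over the systems (23) satisfies*
$$M^{-\frac{4a}{4a+\kappa}-o(1)}\le R^{\rm HW}_M\le M^{-\frac{2a}{2a+\kappa}+o(1)}.$$
*In particular, it decays polynomially if and only if $\kappa<\infty$, and it equals $M^{-1+o(1)}$ if and only if $\kappa=0$.*

**Proof.** The upper bound follows from Theorem 5, and a constant system settles the case $\kappa=0$. Otherwise take $s,N,\Theta$ as in (21), and put
$$\mu_1(u)=c(u-x)^2,\qquad\lambda_j=(1-\lambda)\lambda^j,\qquad\mu_2(w)=\Theta e^{-N^2w^2}.$$
By Cauchy's estimate, the $r$-th derivative of $e^{-t^2}$ is bounded by $3r!$. The system is therefore admissible for small $c$, and $\mu(x)=\Theta$.

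Using $e^{-2t^2}\le e^{1-t}$ and (20), we get
$$EF^2\le e\,\Theta^2\prod_{j<m}Ee^{-cN\lambda^j(u-x)^2}\le\Theta^2C^me^{-am^2/4}.$$
Apply (19) with $m=\big\lceil\sqrt{4T/(a(4s+1))}+C'\big\rceil$, and let $s\downarrow s^*$. ■

### 5.2 Systems with feedback

By (A1), we can fix an integer $n_*$ such that $\phi(u)=(1-(u-x)^2/4)^{n_*}$ satisfies
$$0\le\phi\le1\ \text{ on }[-1,1],\qquad\phi(x)=1,\qquad E\phi(u)^2\le e^{-1}. \tag{24}$$

**Theorem 8.** *Let (A1)–(A5) hold with $D=\infty$. If $\kappa=\infty$, then $R_M=M^{-o(1)}$. If $\kappa<\infty$, there are constants $0<\beta_1\le\beta_2<1$ such that, for large $M$,*
$$M^{-\beta_2}\le R_M\le M^{-\beta_1}.$$

**Proof.** The system (22) has no links between static blocks, so it satisfies the small-gain condition. This proves the first statement.

*Upper bound.* Use (11), clipped to $[-T,T]$, with $q=1$, $h=\rho$, $\nu=m$ and $L=n_1m$. Here $H$ is a constant. By (14) and (16), the bias is at most $Ce^{-cm}$ if the integer $n_1$ is large enough.

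Since $|\Lambda_L|\le2^{L+m}$, the bound in Proposition 3 is at most $T^8C^mM^{-1/2}$. Taking $m=\lfloor c'T\rfloor$ with small $c'$ makes both errors polynomially small.

*Lower bound.* For $t\in[0,1]$, form the loop
$$
v_k=\eta\phi(u_k),\qquad x_k^\pm=\eta(tv_k\pm w_{k-1}),\qquad v_k^\pm=\eta(x_k^\pm\pm\eta)^2,\qquad w_k=v_k^+-v_k^-.
$$
For a small constant $\eta$, it satisfies (A2), (A3) and (A5). With $\theta=4\eta^4$, we have $w_k=\theta t\phi(u_k)(1+w_{k-1})$. Its output is therefore
$$w_k^{(t)}=\sum_{n\ge1}(\theta t)^n\prod_{j<n}\phi(u_{k-j}).$$

Connect $m+1$ such loops in parallel, with output $2^{-m-1}\sum_{i=0}^m(-1)^{m-i}\binom mi w_k^{(i/m)}$. The total output gain is one. The resulting system is
$$F(\xi)=\sum_nf_n\prod_{j<n}\phi(\xi_j),\qquad f_n=2^{-m-1}(\theta/m)^n\operatorname{Sur}(n,m),$$
where $\operatorname{Sur}(n,m)$ counts the surjections from $n$ points onto $m$ points.

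All $f_n$ are nonnegative, $f_n=0$ for $n<m$, and $f_m\ge\frac12(\theta/(2e))^m$. By (24) and Minkowski's inequality, $EF^2\le e^{-m}\mu(x)^2$. Also $\mu(x)\ge f_m$.

For $m=\lfloor c'T\rfloor$ with small $c'$, we have $f_m^2\ge e^m/M$. Scale the output down until $\mu(x)^2=e^m/M$. Then (19) gives $R_M\ge cM^{-1+c'}$. ■

## 6. ESTIMATION UNDER STRONGER OR WEAKER PRIOR KNOWLEDGE

### 6.1 Analytic and Gevrey nonlinearities

The depth does not affect the exponent in Theorem 5. It appears in the next term.

**Theorem 9.** *Let (A1)–(A5) hold with $D<\infty$. Suppose that $B_r\le(c_2r)^{c_2r}$ for some $c_2\ge1$ and all $r\ge1$. Then, for large $M$,*
$$c(\ln M)^{\frac D{D+1}}\le\ln(MR_M)\le C(\ln M)^{\frac D{D+1}}\ln\ln M.$$

**Proof.** *Upper bound.* Formula (7) has at most $r^r$ terms. Induction on the depth therefore gives $\|\partial_AF\|\le(Cr)^{Cr}$ for every list of length $r\ge1$, sparse or not.

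Use (11), clipped to $[-T,T]$, with $m,q,h$ from (12) and
$$\nu=\lceil C_2T^{D/(D+1)}\rceil,\qquad L=\nu\lceil C_3\ln T\rceil.$$
By (18), the terms with $|S|>\nu$ contribute at most $1/M$ to the bias when $C_2$ is large.

If $|S|\le\nu$ and $|\mathbf l|>L$, then some $l_j\ge|\mathbf l|/\nu\ge C_3\ln T$. Apply (17) with $q$ derivatives in this variable and none in the others. For large $C_3$ and $M$,
$$|\Delta_{\mathbf l}|\le H^\nu(Cq)^{Cq}(6e^{-l_j})^q\le H^\nu e^{-ql_j/2}\le H^\nu e^{-T|\mathbf l|}.$$
These terms sum to at most $H^\nu e^{-TL/2}(1-e^{-T/2})^{-m}\le1/M$. Hence the bias is $O(1/M)$.

Finally, $T^8Qe^{L/2}\le\exp(C\nu\ln T)$, and Proposition 3 gives the upper bound.

*Lower bound.* Call a signal *available at depth $d$* if it equals $\sum_ib_iv^i_k$, with $\sum_i|b_i|\le1$, in an admissible system of depth at most $d$. The input is available at depth $0$.

Suppose that $w$ is available at depth $d$. For lags $0\le j_1,\dots,j_n\le J$ and constants $|t_p|\le3$, we claim that
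$$\Big(\frac{\lambda^J}{n(X+3)}\Big)^n\prod_{p=1}^n(w_{k-j_p}+t_p) \tag{25}$$
is available at depth $d+1$.

To see this, put $\theta=\lambda^J/n$. For each $\epsilon\in\{\pm1\}^n$, feed $\theta\sum_p\epsilon_pw_{k-j_p}$ into the block
$$t\mapsto\frac{(t+\theta\sum_p\epsilon_pt_p)^n}{n!\,(X+3)^n}.$$
The filters satisfy (A2). Each block and all its derivatives are bounded by one on $[-X,X]$. Combine the outputs with the weights $2^{-n}\prod_p\epsilon_p$. The polarization identity
$$2^{-n}\sum_\epsilon\Big(\prod_p\epsilon_p\Big)\Big(\sum_p\epsilon_pa_p\Big)^n=n!\prod_pa_p$$
then gives (25).

Let $b\ge2$ be an integer. Up to a constant, $\phi$ is a product of $2n_*$ factors $u-x\pm2$. One application of (25) makes $\Theta_1\prod_{j<b}\phi(u_{k-j})$ available at depth one, with $\Theta_1\ge e^{-Cb^2}$.

At depth $d\ge2$, multiply $b$ copies of the preceding signal, delayed by $0,b^{d-1},\dots,(b-1)b^{d-1}$. This makes $\Theta_d\prod_{j<b^d}\phi(u_{k-j})$ available, with $\Theta_d\ge e^{-Cb^{d+1}}\Theta_{d-1}^b$. Hence $\Theta_D\ge e^{-Cb^{D+1}}$.

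Choose $b=\lfloor c'T^{1/(D+1)}\rfloor$, with $c'$ so small that $\Theta_D^2\ge M^{-1/2}$. For large $M$, we can scale the output down until $\mu(x)^2=e^{b^D}/M$. Then $M\,EF^2\le1$ by (24), and (19) completes the proof. ■

### 6.2 Lipschitz nonlinearities

Recall the distance $\delta_k(x)=\sum_{j<k}\lambda^j|u_{k-j}-x|$ of Mzyk [2010]. The upper bound below refines the small-ball calculation of that paper.

**Theorem 10.** *Let $D<\infty$. Replace (A3) by the conditions that, on $[-X,X]$, $|\mu_i|\le1$ and $\mu_i$ has Lipschitz constant at most $B_1$, where $B_1\ge1$. Then, for large $M$,*
$$c\,e^{-\sqrt{8a\ln M}}\le R_M\le C(\ln M)^{D+1}e^{-\sqrt{8a\ln M}}.$$
*The lower bound also holds over the cascades (23). The upper bound is attained by averaging those $y_k$, $k\ge m$, for which $\delta_k(x)\le h$, with suitable $m$ and $h$.*

**Proof.** For the lower bound, use (22) with $\Theta=1/N=e^{-am}$. For the cascades (23), use instead
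$$\mu_1(u)=c|u-x|,\qquad\lambda_j=(1-\lambda)\lambda^j,\qquad\mu_2(w)=N^{-1}e^{-N|w|}.$$
In both cases $\mu(x)=e^{-am}$, and (20) gives $EF^2\le C^me^{-am^2/2}$. Apply (19) with $m=\lceil\sqrt{2T/a}+C'\rceil$.

For the upper bound, take $m=\lfloor\sqrt{2T/a}-C'\rfloor$ and $h=(m+2/(1-\lambda))\lambda^m$. An empty average is set to zero. By (3), every selected $k$ satisfies $|x^0_k-\mu(x)|\le Cm^{D+1}\lambda^m$.

An index $k\ge m$ is selected whenever $|u_{k-j}-x|\le\rho\lambda^{m-j}$ for all $j<m$. This event has probability at least $(2\varepsilon\rho)^m\lambda^{m(m+1)/2}$. For $k=m,2m,\dots$ these events are independent.

For large $C'$, the number $S_0$ of selected indices therefore dominates a binomial variable with mean at least $\lambda^{-2m}$. Thus $E(1+S_0)^{-1}\le\lambda^{2m}$. By (A4), the risk is at most
$$Cm^{2D+2}\lambda^{2m}+C\,E(1+S_0)^{-1}\le CT^{D+1}e^{-\sqrt{8aT}}.\qquad\blacksquare$$

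## 7. EXAMPLES

The system simulated in Mzyk [2010] has two first-order filters, the nonlinearity $x+0.2\sin2\pi x$, and uniform input and noise. After rescaling, it falls under Theorem 9 with $D=1$. At each $|x|<1$, the estimate (11), tuned and clipped as there, has mean square error at most
$$M^{-1}\exp\big(C\sqrt{\ln M}\,\ln\ln M\big).$$
It uses neither the formula of the nonlinearity nor the sandwich structure.

Intermediate values of $\kappa$ arise from dithering. Take any measurable $f$ with $|f|\le1$, for example a relay. Let $e_j$ be i.i.d. uniform on $[-1,1]$, let $0<\omega<1$, and consider the averaged characteristic $\bar f(t)=Ef(t+\sum_{j\ge0}\omega^je_j)$. The derivative of the density of $\omega^je_j$ is a measure of total variation $\omega^{-j}$. Hence $|\bar f^{(r)}|\le\omega^{-r(r-1)/2}$.

The class with these derivative bounds has $\kappa=\ln(1/\omega)$. For $\omega=\lambda$, Theorem 5 gives the rate $M^{-2/3+o(1)}$ at every finite depth.

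## 8. CONCLUSIONS

Under (A1)–(A5), the static characteristic of a system of unknown structure can be recovered at a polynomial rate exactly when the derivative bounds grow no faster than $e^{O(r^2)}$. Without feedback, the minimax exponent is that of one-dimensional regression with smoothness $s^*=\ln(1/\lambda)/\kappa$, and it is reached without knowing $\lambda$. For Lipschitz blocks, no estimate improves on waiting for nearly constant input runs by more than logarithmic factors.

The lower bounds of Theorems 5, 8 and 9 use a number of blocks that grows with $M$, so a fixed known structure may allow faster rates. For the cascade (23), the exact exponent with $0<\kappa<\infty$ remains open. The thresholds $\tau_L$ serve the asymptotic analysis and are far too conservative for practical sample sizes; we have not tested the estimate numerically. The product weights also rely on independent inputs, so correlated excitation would need another construction.
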